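\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Learning the Structure and Parameters of Sum-Product Networks of Bounded Depth and Fan-in in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that provably learns both the structure and the parameters of a sum-product network (SPN) from samples. Fix a depth $d$ and a bound $k$ on the number of children of a sum node. Given samples from any complete and decomposable SPN over $N$ Boolean variables within these bounds, the algorithm runs in time polynomial in $N/\varepsilon$. It returns an SPN within the same bounds that is $\varepsilon$-close in total variation and in KL divergence. Product nodes may have any number of children, and different branches may partition the variables in unrelated ways. We assume no separation, rank condition, determinism or lower bound on the weights. If a tree structure that can represent the target is supplied, the algorithm finds weights for it whose expected log-likelihood is within $\varepsilon$ of the global maximum. The proof shows that these networks are robustly determined by marginals of constant order. It also shows that one list of polynomial size approximates the children of a sum node in all of its representations. For statistical query algorithms, neither the bound on $d$ nor the bound on $k$ can be dropped.
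\end{abstract}

\section{Introduction}
Sum-product networks (SPNs) build a distribution by alternating mixtures with factorizations, and every marginal of the result can be computed in one pass over the network~\cite{poon}. To use one, we must first obtain its structure and its weights from data. The standard structure learners, LearnSPN~\cite{gens} and ID-SPN~\cite{rooshenas}, alternate clustering with independence tests, and have no guarantee of recovering a compact network that generated the data. For the weights, Zhao, Poupart and Gordon~\cite{zhao} showed that an SPN is a mixture of induced trees and that maximum likelihood estimation is a signomial program. They also showed that the concave-convex procedure for this program coincides with EM. Their convergence guarantee concerns stationary points, so it leaves open whether a network close to the true one can be found efficiently.

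The statistical side of this question is well understood. Aden-Ali and Ashtiani~\cite{adenali} bounded the sample complexity of tree SPNs with a given structure. Leland and Choi~\cite{leland} treat general given structures, with an efficient algorithm in the deterministic case, where no variable is truly hidden. Efficient algorithms that handle hidden variables cover only special SPNs. Feldman, O'Donnell and Servedio~\cite{fos} learn a mixture of $k$ product distributions, that is, a single sum node, in time $(N/\varepsilon)^{O(k^3)}$. Chen and Moitra~\cite{chen} lowered this exponent to $O(k^2)$. Latent trees can be learned with two states~\cite{cryan} or under a nonsingularity assumption~\cite{mossel}, and mixtures of tree models under rank assumptions~\cite{anandkumar}. These results do not cover SPNs with even two layers of binary sum nodes. Such a network can have exponentially many induced trees, and its treewidth can be unbounded.

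In this paper we show that SPNs of any fixed depth and any fixed sum fan-in can be learned in polynomial time, with the structure unknown and with no further assumption. The output is itself an SPN of the same depth and fan-in. To our knowledge, no such guarantee was known for two or more layers of sum nodes, even with the structure given. The main step is a dichotomy for two children of a sum node. If they differ on many disjoint small sets of variables, then tests on a constant number of variables separate them exactly. Otherwise they nearly share a common factor, and removing that factor reduces the depth.

Several ingredients have precedents. Robust identification from low-order moments was proved for a single sum node in~\cite{chen}, and the strategy of enumerating a constant number of quantities is that of~\cite{fos}. Our Lemma~\ref{lem:local} is an analogue of results used in identity testing for bounded-read formulas~\cite{sv,avmv}. Grouping product gates that share most of their factors is an idea from arithmetic circuit reconstruction~\cite{karnin}; see also~\cite{bsv}. Those algebraic algorithms use exact evaluations. With samples, we must also handle components that are arbitrarily close to each other without being equal.

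\section{Background}
\subsection{Sum-Product Networks}
We work with Boolean variables $X_1,\dots,X_N$. An SPN is a rooted DAG whose leaves are univariate distributions and whose internal nodes are products or nonnegatively weighted sums. The \emph{scope} of a node is the set of variables below it. All our SPNs are \emph{complete} (the children of a sum have equal scopes) and \emph{decomposable} (the children of a product have disjoint scopes). The weights of each sum node may be taken to add to one~\cite{peharz}. The \emph{depth} is the largest number of sum nodes on a path, and the \emph{fan-in} is the largest number of children of a sum node. We fix a depth $d$ and a fan-in $k\ge2$ throughout.

\begin{definition}[Layered SPN]
A \emph{block of height $0$} is a leaf. A \emph{product of height $h$} is a product node whose children are any number of blocks of height $h$. A \emph{block of height $h+1$} is a sum node whose children are at most $k$ products of height $h$. These networks are trees, and blocks have nonempty scopes. Let $\cB_h$ and $\cP_h$ be the classes of distributions computed by blocks and products of height $h$. Let $\cP_{-1}$ contain only the trivial distribution on no variables.
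\end{definition}

We have $\cB_h\subseteq\cP_h\subseteq\cP_{h+1}$ and $\cB_h\subseteq\cB_{h+1}$, by inserting nodes with a single child. These classes are closed under taking marginals on nonempty sets: we delete the other variables, and every node whose scope becomes empty. The class $\cP_h$ is closed under products on disjoint scopes. By induction over the nodes, $\cP_d$ is exactly the class of distributions of SPNs of depth at most $d$ and fan-in at most $k$, whether they are trees or DAGs. The children of the root of a product are its \emph{top blocks}, and we identify them with their scopes.

To sample from a layered SPN, let every sum node choose a child and every leaf choose a value, all independently. The choices at the sum nodes select an induced tree in the sense of~\cite{zhao}, and we read off its leaves. Let $\cN(S)$ be the set of sum nodes and leaves whose scopes meet $S$. Then $X_S$ depends only on the choices made in $\cN(S)$. In a product of height at most $d$,
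\[
|\cN(S)|\le\kappa|S|,\qquad\text{where }\kappa=2k^d .
\]
We will fix only the upper part of an induced tree.

\begin{definition}[Pinning]
Let $K$ be a set of sum nodes that contains every sum node above each of its members. A \emph{pinning} $\sigma$ of $K$ selects one child of each node of $K$. The \emph{pinned version} $P^\sigma$ is obtained by giving those children weight one and deleting the others.
\end{definition}

For any such $K$, the distribution $P$ is a mixture of its at most $k^{|K|}$ pinned versions.

\subsection{Marginals and Sunflowers}
For a real function $F$ of some of the variables, $F_S$ denotes its marginal on $S$, and
\[
\|F\|=\sum_x|F(x)|,\qquad \|F\|_{(t)}=\max_{|S|\le t}\|F_S\|.
\]
All distances are measured in $\|\cdot\|$. A \emph{$t$-table of $F$ with error $\eta$} is a collection $(\hat F_S)_{|S|\le t}$ with $\|\hat F_S-F_S\|\le\eta$ for every $S$. We use three elementary facts freely:
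\begin{itemize}
\item Marginalization does not increase the norm.
\item For distributions, $\|\bigotimes_aP_a-\bigotimes_aQ_a\|\le\sum_a\|P_a-Q_a\|$.
\item If $P$ is within $\gamma$ of a distribution that factorizes over $p$ sets, then $P$ is within $(p+1)\gamma$ of the product of its own marginals on those sets.
\end{itemize}

A \emph{constant}, including one hidden in $O(\cdot)$, depends only on $k$, $d$ and the integer parameters $R$ and $s$ where they appear. Accuracy parameters such as $\delta$ always lie in $(0,1/(2N)]$. Hence constants and powers of $N$ can be absorbed into constant powers of $1/\delta$.

A \emph{sunflower} with \emph{kernel} $K$ is a family of sets any two of which intersect exactly in $K$. By the lemma of Erd\H{o}s and Rado~\cite{erdos}, any family of more than $r!\,(p-1)^r$ distinct sets of size at most $r$ contains a sunflower with $p$ members.

\section{Learning from Small Marginals}
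This section states the main theorem and the steps that lead to it. All proofs are in the appendices.

\begin{theorem}\label{thm:main}
For every $k$ and $d$ there are a constant $C$ and an algorithm with the following guarantee. Given $\varepsilon,\rho\in(0,1/2)$ and independent samples from any $P\in\cP_d$, it uses $(N/\varepsilon)^C\log(1/\rho)$ samples and time. With probability at least $1-\rho$, it outputs a tree SPN $Q$ of depth at most $d$ and fan-in at most $k$ such that
\[
\|P-Q\|\le\varepsilon\qquad\text{and}\qquad \mathrm{KL}(P\,\|\,Q)\le\varepsilon .
\]
If the algorithm is also given a tree structure of depth at most $d$ and fan-in at most $k$ that can represent $P$, then $Q$ has that structure.
\end{theorem}

The KL bound says that the expected log-likelihood $\E_P\log Q(X)$ is within $\varepsilon$ of its global maximum.

\medskip\noindent\textbf{Remark.} The class is not contained in any class of graphical models of bounded treewidth, even with hidden variables. Place the variables on a $\sqrt N\times\sqrt N$ grid. With probability $1/2$, let every row consist of copies of its own fair bit, and otherwise do the same for the columns. This is an SPN with $k=d=2$.

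Consider a bipartition of the variables with at least $N/3$ on each side. It splits at least $\sqrt N/4$ rows or that many columns, since otherwise one side lies in the intersection of the split rows and the split columns. Say it splits that many rows. Set one split row to ones, and set another split row and all unsplit rows to zeros. The remaining rows exhibit a nonsingular diagonal submatrix of size at least $2^{\sqrt N/4-2}$ in the matrix of probabilities. In contrast, a model of treewidth $w$ with $b$ states per node has such a bipartition with rank at most $b^{w+1}$.

\subsection{Sum-Product Networks Are Determined by Small Marginals}
We study signed combinations of SPNs, which include the difference of two SPNs. The first step is local.

\begin{lemma}\label{lem:local}
For every $R$ there is a constant $t(R)$, nondecreasing in $R$, with the following property. Let $F=\sum_{j=1}^Rc_jP_j$, where the $c_j$ are real and the $P_j\in\cP_d$ have a common scope. Then $\|F\|_{(s)}=O(\|F\|_{(t(R))})$ for every constant $s$.
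\end{lemma}

The constant in this lemma is exponential in $s$, so it is of no use for $s=N$. The next theorem reaches the full distribution with only a polynomial loss.

\begin{theorem}\label{thm:ident}
For every $R$ and $0\le h\le d$ there is a constant $C$ with the following property. Let $F=\sum_{j=1}^Rc_jP_j$, where $|c_j|\le1$ and the $P_j\in\cP_h$ have a common scope. If $\|F\|_{(t(R))}\le\delta^C$, then $\|F\|\le\delta$.
\end{theorem}

\subsection{Separating the Children of a Sum Node}
We prove Theorem~\ref{thm:ident} together with the dichotomy described in the introduction.

\begin{definition}[Thin and alike]
Fix a height $h$. A distribution is \emph{$m$-thin} if it is a product of at most $m$ members of $\cB_h$ and one member of $\cP_{h-1}$. A family $(P_j)_{j\in J}$ on a common scope $V$ is \emph{$(m,\gamma)$-alike} if there are a set $W\subseteq V$, a distribution $G\in\cP_h$ on $W$, and $m$-thin distributions $H_j$ on $V\setminus W$, such that $\|P_j-G\otimes H_j\|\le\gamma$ for all $j\in J$.
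\end{definition}

For $h\ge1$, an $m$-thin distribution is a mixture of $k^m$ members of $\cP_{h-1}$, obtained by multiplying out its $m$ blocks. For $h=0$ it involves at most $m$ variables.

\begin{theorem}\label{thm:sep}
For all $R$, $s$ and $0\le h\le d$ there are constants $m,L,u,C$ with the following property. For every $\delta$ and all $P_1,\dots,P_R\in\cP_h$ on a common scope, $\{1,\dots,R\}$ can be partitioned into classes so that each class $J$ satisfies both of the following.
\begin{enumerate}
\item The family $(P_j)_{j\in J}$ is $(m,\delta)$-alike.
\item There are functions $\varphi^1,\dots,\varphi^L$, each depending on at most $u$ variables and bounded in absolute value by $\delta^{-C}$. For every set $A$ of at most $s$ variables, more than half of the indices $\ell$ satisfy
\begin{equation}\label{eq:test}
\E_{P_j}\big[\varphi^\ell(X)\,\I_{X_A=y}\big]=\I_{j\in J}\;P_j(X_A=y)\qquad\text{for all $j$ and $y$.}
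\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Identity~\eqref{eq:test} is exact. The approximation in the first part is therefore never multiplied by the large factor $\delta^{-C}$ in the second, which is why no separation assumption is needed. A test can fail on $A$ when it shares a hidden choice with $X_A$. We do not know which tests fail, but the median over $\ell$ discards them.

\subsection{Listing the Children}
The children of a sum node are not identifiable; see~\cite{zhao} for a network with a continuum of optimal weights. Nevertheless, their possible values can be covered by a short list. In the next theorem the factor $G$ is there for the induction, and its scope is unknown to the algorithm.

\begin{theorem}\label{thm:list}
For every $R$ and $0\le h\le d$ there are a constant $C$ and a deterministic algorithm, running in time $\delta^{-O(1)}$, that maps a $t(2R)$-table to a list of $t(2R)$-tables. Suppose that the input is a table with error $\delta^C$ of
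\[
F=\sum_{j=1}^Rw_j\,G\otimes P_j,\qquad w_j\in[0,1],\quad G\in\cP_d,\quad P_j\in\cP_h .
\]
Then for every $j$ the list contains a table of $w_j\,G\otimes P_j$ with error $\delta$.
\end{theorem}

The list depends only on the input table, so it serves every representation of $F$ at once. This is what allows the learner to keep the fan-in equal to $k$, and to respect a given structure.

\subsection{The Learning Algorithm}
Let $t=t(2k)$. The procedure $\textsc{Fit}_h$ receives a $t$-table, with error $\eta$, of a member of $\cP_h$. For $h=0$ it returns the product of the estimated univariate marginals, with each parameter clipped to $[0,1]$. For $h\ge1$ it does the following.
\begin{enumerate}
\item \textbf{Factor.} Call a set $S$ with $2\le|S|\le t$ \emph{linked} if $\|\hat P_S-\hat P_{S_1}\otimes\hat P_{S_2}\|>4\eta$ for every partition of $S$ into two nonempty sets $S_1,S_2$. The \emph{parts} are the connected components of the hypergraph of linked sets.
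\item \textbf{List.} Apply Theorem~\ref{thm:list} to the marginal on each part, with $R=k$ and height $h-1$.
\item \textbf{Recurse.} Normalize each listed table and run $\textsc{Fit}_{h-1}$ on it. The results, together with the uniform distribution, are the \emph{candidates} for that part.
\item \textbf{Select.} For each part, try all mixtures of $k$ candidates with weights on a grid. Keep the one whose marginals of order at most $t$ are closest to the input. Return the product over the parts.
\end{enumerate}
The outline is that of LearnSPN, with steps 2 and 4 in place of clustering. Selection is done separately in each part, so the list sizes do not multiply across the children of a product node. The accuracies used in each step are fixed in Appendix~\ref{app:main}.

\section{Limits of Polynomial-Time Learning}
Our algorithm only needs estimates of marginals, so it is a statistical query algorithm. Such an algorithm submits functions with values in $[-1,1]$ and receives their expectations up to a tolerance $\tau$. The standard parity argument~\cite{blum,kearns} shows that both restrictions in Theorem~\ref{thm:main} are needed in this model.

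\begin{proposition}\label{prop:sq}
Let $r=(1+\lfloor\log_2k\rfloor)^d\le N$. Suppose that a statistical query algorithm with tolerance $\tau$ learns every member of $\cP_d$ to distance less than $1/2$ with probability at least $2/3$. Then it makes at least $\tau^2\big(\tfrac23\binom Nr-1\big)$ queries.
\end{proposition}

Thus, for $d\ge1$, the exponent of $N$ must tend to infinity with either $k$ or $d$. Our upper bound is very far from this lower bound. The constant $C$ is computable, but each layer of sum nodes adds several exponentials to it, and the algorithm is not practical. The theorem also assumes that the data come from the model class, up to a small inverse-polynomial error in the marginals. It does not solve maximum likelihood estimation on arbitrary data.

\section{Conclusion}
SPNs of bounded depth and bounded sum fan-in are robustly determined by marginals of constant order. Their structure and their weights can be learned from these marginals in polynomial time, with no identifiability assumption. We leave two questions open: the true dependence of the exponent on $k$ and $d$, and whether constant-depth SPNs with unknown structure and polynomial fan-in can be learned in total variation in quasi-polynomial time.

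\appendix

\section{Proof of the Local Bound}
When $R$ networks are under discussion, we fix a layered tree for each and take $\cN(S)$ in the disjoint union of these trees. Thus $|\cN(S)|\le R\kappa|S|$. The set $\cN(S)$ contains every sum node above each of its members, and so does any union or intersection of such sets. For disjoint nonempty sets $S$, the sets $\cN(S)$ are distinct and share no leaves. The kernel of a sunflower formed from them can therefore be pinned.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $r=R\kappa$, $M=Rk^r$ and $t(R)=r!\,M^r$. It suffices to show that
\[
\|F_S\|\le2^M\|F\|_{(|S|-1)}\qquad\text{whenever }|S|>t(R).
\]
Restrict all the trees to $S$. The sunflower lemma gives $I=\{i_1,\dots,i_M\}\subseteq S$ such that the sets $\cN(\{i_a\})$ form a sunflower. Its kernel $K$ has size at most $r$. Pinning $K$, and padding with zero terms, we write $F_S=\sum_{a=1}^Mc'_aQ_a$, where each $Q_a$ is a pinned version of some $(P_j)_S$.

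Fix the values of the variables in $S\setminus I$. Every node of $Q_a$ now computes a product of nonnegative univariate functions of the variables in $I$. Indeed, this holds at the leaves and is preserved by product nodes and pinned sum nodes. An unpinned sum node lies outside $K$, so its scope contains at most one variable of $I$.

Let $\nu_a$ be the factor of $Q_a$ in the variable $i_a$, normalized to a distribution. If that factor is zero, let $\nu_a$ be any distribution. Let $\Pi_a$ be the operator that sums out $x_{i_a}$ and then multiplies by $\nu_a(x_{i_a})$. These operators commute, and $\Pi_aQ_a=Q_a$. Hence $\prod_a(\mathrm{Id}-\Pi_a)F_S=0$, that is,
\[
F_S=\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|+1}\Big(\prod_{i_a\in I'}\Pi_a\Big)F_S .
\]
Sum absolute values over all the variables, including those we fixed. The term indexed by $I'$ contributes $\|F_{S\setminus I'}\|$, which proves the claim.
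\end{proof}

\section{Proofs of Separation and Identification}
We prove Theorems~\ref{thm:sep} and~\ref{thm:ident} by induction on $h$. Throughout this appendix $h$ is fixed and, if $h\ge1$, Theorem~\ref{thm:ident} is assumed at height $h-1$.

\subsection{One Witness for All Pinnings}
A network can have exponentially many pinned versions. We first show that one small set distinguishes a block from all of them.

\begin{lemma}\label{lem:witness}
There are constants $r$ and $C$ with the following property. Let $D\in\cB_h$, and let $T$ be a block or product of height at most $h$ with the same scope $V$. Suppose that $\|D-T^\sigma\|>\delta$ for every pinning $\sigma$. Then there is a set $S\subseteq V$ with $|S|\le r$ such that $\|D_S-T^\sigma_S\|\ge\delta^C$ for every pinning $\sigma$.
\end{lemma}

\begin{proof}
If $|V|=1$, take $S=V$. This covers the case $h=0$ and the case where $T$ is a leaf. For the remaining cases we use induction over the layers of $T$. There are at most $2d+2$ layers, so $r$ and $C$ remain constant.

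\emph{The root is a sum node.} A pinned version of $T$ is either $T$ itself or a pinned version of one of its children. The difference $D-T$ is a combination of $2k$ members of $\cP_{h-1}$. Theorem~\ref{thm:ident} at height $h-1$ therefore gives a set of size at most $t(2k)$ on which $D$ and $T$ differ by at least $\delta^{O(1)}$. Let $S$ be the union of this set with the at most $k$ sets that induction gives for the children.

\emph{The root is a product node}, whose children have scopes $V_1,\dots,V_p$. Suppose first that $\|D-D_{V_a}\otimes D_{V\setminus V_a}\|>\delta^2$ for some $a$. This difference is a combination of $k+k^2$ members of $\cP_{h-1}$. So there is a set $S$ of constant size such that
\[
\theta:=\|D_S-D_{S\cap V_a}\otimes D_{S\setminus V_a}\|\ge\delta^{O(1)} .
\]
Every $T^\sigma_S$ factorizes over $S\cap V_a$ and $S\setminus V_a$. Hence $\|D_S-T_S^\sigma\|\ge\theta/3$.

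Otherwise, splitting off one child at a time gives $\|D-\bigotimes_aD_{V_a}\|\le N\delta^2\le\delta/2$. If every $D_{V_a}$ were within $\delta^2$ of a pinned version of the $a$th child, then $D$ would be within $\delta$ of a pinned version of $T$. So some $D_{V_a}\in\cB_h$ is more than $\delta^2$ from all pinned versions of its child. Apply the induction hypothesis to this child, with $\delta^2$ in place of $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
With $r$ from Lemma~\ref{lem:witness}, define the following constants in order:
\begin{gather*}
r_1=R\kappa kr,\qquad K_0=R^2(r_1+1),\qquad M=Rk^{K_0},\qquad L=2R\kappa s+1,\\
p=K_0+LM^2r_1+2,\qquad q=r_1!\,p^{r_1},\qquad m=2^R(q+q^2),\qquad u=krM^2 .
\end{gather*}
We will obtain classes that are $(m,5^{R+1}N\delta)$-alike. Replacing $\delta$ by a constant power of itself then gives the theorem.

Let $P$ and $P'$ be two of the networks. Let $U$ be either empty or, if $h\ge1$, a singleton consisting of the root of a top block of $P'$. Call a top block $B$ of $P$ \emph{$U$-unexplained} if
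\[
\|P_B-(P'^{\,\sigma})_B\|>\delta\quad\text{for every pinning $\sigma$ of $P'$ whose pinned set contains $U$.}
\]
Say that $P$ is \emph{separated from} $P'$ if, for some $U$, at least $q$ top blocks of $P$ are $U$-unexplained. Join two indices by an edge if neither network is separated from the other. The classes are the connected components of this graph.

\paragraph{Step 1: two adjacent networks $P,P'$ are $(q+q^2,5N\delta)$-alike.}
If $h=0$, their leaves are within $\delta$ of each other on all but fewer than $q$ variables. Let $W$ be the set of variables where they are close, and let $G=P_W$.

Let $h\ge1$. A \emph{cell} is a nonempty intersection $Z=B\cap B'$ of a top block of $P$ with a top block of $P'$. Let $E$ be the set of $\emptyset$-unexplained top blocks of $P$, and define $E'$ in the same way with the roles exchanged. Both have fewer than $q$ members. Let $W$ be the union of the cells $Z=B\cap B'$ such that
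\[
B\notin E,\qquad B'\notin E',\qquad \|P_Z-P'_Z\|\le\delta ,
\]
and put $G=\bigotimes_{Z\subseteq W}P_Z\in\cP_h$. Let $E^+$ consist of $E$ and all the top blocks of $P$ that are $\{B'\}$-unexplained for some $B'\in E'$. Then $|E^+|\le q+q^2$.

For $B\notin E$, the marginal $P_B$ is within $\delta$ of some $(P'^{\,\sigma})_B=\bigotimes_{Z\subseteq B}Y_Z$. For the cell $Z=B\cap B'$, the factor $Y_Z$ equals $P'_Z$ if the root of $B'$ is unpinned, and lies in $\cP_{h-1}$ if it is pinned. Consequently
\begin{equation}\label{eq:cells}
\|P_Z-Y_Z\|\le\delta\qquad\text{and}\qquad\Big\|P_B-\bigotimes_{Z\subseteq B}P_Z\Big\|\le2|B|\delta .
\end{equation}
We now approximate each top block $B$ of $P$.
\begin{itemize}
\item If $B\in E$, then $B\cap W=\emptyset$, and we keep $P_B\in\cB_h$.
\item If $B\in E^+\setminus E$, then by~\eqref{eq:cells}, $P_B$ is within $4|B|\delta$ of $G_{B\cap W}\otimes P_{B\setminus W}$. The second factor is trivial or lies in $\cB_h$.
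\item If $B\notin E^+$, consider a cell $Z=B\cap B'$ outside $W$. If $B'\in E'$, then $B$ is not $\{B'\}$-unexplained, so $P_Z$ is within $\delta$ of a member of $\cP_{h-1}$. If $B'\notin E'$, then $\|P_Z-P'_Z\|>\delta$, so $Y_Z\in\cP_{h-1}$ and the same conclusion holds. Hence $P_B$ is within $3|B|\delta$ of $G_{B\cap W}$ times a member of $\cP_{h-1}$.
\end{itemize}
Multiplying over $B$ gives $\|P-G\otimes H\|\le4N\delta$, where $H$ is $(q+q^2)$-thin. The definition of $W$ is symmetric, so the same holds for $P'$ with $G'=\bigotimes_{Z\subseteq W}P'_Z$. Finally, $\|G-G'\|\le N\delta$.

\paragraph{Step 2: every class is alike.}
We claim that if two $(n,\gamma)$-alike families share a member $P_*$, their union is $(2n,5\gamma)$-alike. Let their representations be $(W,G,H_j)$ and $(W',G',H'_j)$, and put $W_0=W\cap W'$. Taking marginals on $W$ of the two approximations of $P_*$ gives
\[
\|G-G'_{W_0}\otimes(H'_*)_{W\setminus W'}\|\le2\gamma .
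\]
So each $P_j$ in the first family is within $3\gamma$ of $G'_{W_0}\otimes\big[(H'_*)_{W\setminus W'}\otimes H_j\big]$. The bracket is $2n$-thin, since marginals of $n$-thin distributions are $n$-thin. Symmetrically, each member of the second family is within $3\gamma$ of $G_{W_0}$ times a $2n$-thin distribution. Since $\|G_{W_0}-G'_{W_0}\|\le2\gamma$, the claim follows.

Adding the edges of a spanning tree one at a time shows that each class is $(m,5^{R+1}N\delta)$-alike. For a class with a single member $P_j$, take $G=P_j$.

\paragraph{Step 3: choosing independent probes.}
Take two indices in different classes, and name them $j,j'$ so that $P_j$ is separated from $P_{j'}$, by means of a set $U_{jj'}$. For each of $q$ unexplained top blocks $B$, apply Lemma~\ref{lem:witness} to $D=(P_j)_B$ and the tree of $P_{j'}$ restricted to $B$. Do this once for each of the at most $k$ ways of pinning $U_{jj'}$, and take the union of the resulting sets. We obtain a nonempty \emph{probe} $S\subseteq B$ with $|S|\le kr$ such that
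\begin{equation}\label{eq:probe}
\|(P_j)_S-(P_{j'}^{\sigma})_S\|\ge\theta:=\delta^{O(1)}\quad\text{whenever the pinned set of $\sigma$ contains $U_{jj'}$.}
\end{equation}
The $q$ probes are disjoint, and $|\cN(S)|\le r_1$ for each. Keep $p$ of them whose sets $\cN(S)$ form a sunflower, with kernel $K_{jj'}$.

Let $K$ be the union of $K_{jj'}\cup U_{jj'}$ over all such pairs. Then $K$ can be pinned and $|K|\le K_0$. Note that this bound does not depend on $p$. From the family of each pair, discard the at most $K_0$ probes whose top block in $P_j$ contains a node of $K$. On the remaining probes, pinning $K$ does not change the marginal of $P_j$.

A \emph{state} is a pair $a=(j,\sigma)$, where $\sigma$ is a pinning of $K$. Its distribution is $Q_a=P_j^\sigma$, and its class is that of $j$. There are at most $M$ states. By~\eqref{eq:probe}, two states in different classes differ by at least $\theta$ on every remaining probe in the family of their two indices.

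For every $\ell\le L$ and every ordered pair $(a,b)$ of states in different classes, choose a probe $S^\ell_{ab}$ from that family. We require all the sets $\cN(S^\ell_{ab})\setminus K$ to be pairwise disjoint. A greedy choice achieves this. Within one family the sets $\cN(S)\setminus K$ are already disjoint, so each chosen probe rules out at most $r_1$ members of any family. We make at most $LM^2$ choices, and $p-K_0>LM^2r_1$.

\paragraph{Step 4: the tests.}
For each chosen probe, take an event $\Omega$, determined by the variables in $S^\ell_{ab}$, with $Q_a(\Omega)-Q_b(\Omega)\ge\theta/2$. Put
\[
g^\ell_{ab}=\frac{\I_\Omega-Q_b(\Omega)}{Q_a(\Omega)-Q_b(\Omega)} .
\]
This function has mean $1$ under $Q_a$ and mean $0$ under $Q_b$, and $|g^\ell_{ab}|\le2/\theta$. For a class $J$, define
\[
\varphi^\ell=1-\prod_{a\text{ of class }J}\Big(1-\prod_{b\text{ not of class }J}g^\ell_{ab}\Big).
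\]
It depends on at most $u$ variables and is bounded by $\delta^{-O(1)}$.

Under any state $c$, the functions $g^\ell_{ab}$ are independent, because they depend on disjoint sets of random choices. Each occurs once in the formula, so the mean of $\varphi^\ell$ is obtained by replacing each $g^\ell_{ab}$ with its mean. If $c$ has class $J$, the factor $a=c$ vanishes and the mean is $1$. Otherwise each product over $b$ vanishes at $b=c$, and the mean is $0$.

Let $|A|\le s$. The set $\cN(A)$ has at most $R\kappa s$ nodes, so it meets $\bigcup_{a,b}\cN(S^\ell_{ab})\setminus K$ for at most $R\kappa s<L/2$ indices $\ell$. For every other $\ell$, the variables $X_A$ are independent of $\varphi^\ell$ under every state. Averaging over the pinnings of $K$ gives~\eqref{eq:test}.\qed

\subsection{Proof of Theorem~\ref{thm:ident}}
Let $t=t(R)$ and $\eta=\|F\|_{(t)}$. Apply Theorem~\ref{thm:sep} with $s=t$ and an accuracy $\gamma$ to be chosen. The constants $m$ and $u$ do not depend on $\gamma$. For a class $J$, write $F^J=\sum_{j\in J}c_jP_j$.

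Lemma~\ref{lem:local} gives $\|F\|_{(t+u)}=O(\eta)$. For each $A$ with $|A|\le t$, choose an index $\ell$ that satisfies~\eqref{eq:test}. Then $F^J_A(y)=\sum_xF(x)\varphi^\ell(x)\I_{x_A=y}$, and so
\[
\|F^J\|_{(t)}\le\gamma^{-O(1)}\eta\le\gamma ,
\]
provided $\eta$ is at most a large enough constant power of $\gamma$.

Since the class is alike, $F^J$ is within $R\gamma$ of $G\otimes F'$, where $F'=\sum_{j\in J}c_jH_j$ and each $H_j$ is $m$-thin. Now apply Lemma~\ref{lem:local} to $F^J$, which still has at most $R$ terms. It gives $\|F^J\|_{(s')}=O(\gamma)$ for every constant $s'$, including constants that depend on $m$. As $F'$ is a marginal of $G\otimes F'$, we also have $\|F'\|_{(s')}=O(\gamma)$.

If $h=0$, then $F'$ has at most $m$ variables, so $\|F'\|=O(\gamma)$. If $h\ge1$, then $F'$ is a combination of $Rk^m$ members of $\cP_{h-1}$ with coefficients in $[-1,1]$. We take $s'=t(Rk^m)$ and use the theorem at height $h-1$. In both cases $\|F'\|\le\delta/(2R)$ when $\gamma$ is a large enough constant power of $\delta$. Summing over the classes gives $\|F\|\le\delta/2+R^2\gamma\le\delta$.\qed

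\section{Proof of the Listing Theorem}
We first turn Lemma~\ref{lem:local} into an algorithm.

\begin{lemma}\label{lem:extend}
Let $F=\sum_{j=1}^Rw_jP_j$ with $w_j\in[0,1]$ and $P_j\in\cP_d$, and let $s$ be a constant. From a $t(2R)$-table of $F$ with error $\eta$, one can compute an $s$-table of $F$ with error $O(\eta)$ in time $\eta^{-O(1)}$.
\end{lemma}

\begin{proof}
Treat each set $S$ with $|S|\le s$ separately. There are constantly many products of height $d$ on $S$, up to their parameters, and each has constantly many parameters. Enumerate all combinations of $R$ of them, with all parameters and coefficients on a grid of mesh at most $\eta$. One of these is within $O(\eta)$ of $F_S$. Return the combination $\tilde F$ whose marginals of order at most $t(2R)$ are closest to the input. Then $\|\tilde F-F_S\|_{(t(2R))}=O(\eta)$. Lemma~\ref{lem:local}, with $2R$ terms, gives $\|\tilde F-F_S\|=O(\eta)$.
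\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We use induction on $h$. Let $t=t(2R)$. Let $\gamma$ be a large constant power of $\delta$, and let the input error $\eta$ be a large constant power of $\gamma$.

For the analysis, apply Theorem~\ref{thm:sep} to $P_1,\dots,P_R$ with $s=t$ and accuracy $\gamma$. The tests do not involve the variables of $G$. Hence, for every set $A$ of at most $t$ variables, a strict majority of the tests satisfy~\eqref{eq:test} with $G\otimes P_j$ in place of $P_j$. Fix an index $j$ and let $J$ be its class. Put $F^J=\sum_{i\in J}w_i\,G\otimes P_i$.

\emph{Isolating the class.} The algorithm extends its input to a $(t+u)$-table of $F$ by Lemma~\ref{lem:extend}. It enumerates all $L$-tuples $(\psi^1,\dots,\psi^L)$ of functions of at most $u$ variables each, with values on a grid of mesh $\gamma$ covering the range given by Theorem~\ref{thm:sep}. There are $\gamma^{-O(1)}$ tuples. For each tuple it forms the $t$-table whose entry $(A,y)$ is the median over $\ell$ of the estimates of
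\[
\sum_xF(x)\,\psi^\ell(x)\,\I_{x_A=y}.
\]
Consider the tuple obtained by rounding the tests of $J$. For each entry, more than half of the estimates are within $R\gamma+\gamma^{-O(1)}\eta=O(\gamma)$ of $F^J_A(y)$, and therefore so is their median. So one of the tables is a table of $F^J$ with error $O(\gamma)$. The algorithm carries out the next stage on every table and outputs all the results. We analyze it on this one.

\emph{Splitting the class.} Since the class is alike, there are $G'\in\cP_d$ and $m$-thin distributions $H_i$ with $\|G\otimes P_i-G'\otimes H_i\|\le\gamma$ for $i\in J$. Here $G'$ is $G$ times the common factor of the class. Thus $F^J$ is within $R\gamma$ of
\[
F'=\sum_{i\in J}w_i\,G'\otimes H_i .
\]

Suppose $h=0$. The common scope $A$ of the $H_i$ has at most $m$ variables. Let $w=\sum_{i\in J}w_i$. The marginal of $F'$ outside $A$ is $wG'$, and
\[
w_j\,G'\otimes H_j=(wG')\otimes\frac{w_j}{w}H_j ,
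\]
with $0/0$ read as $0$. The last factor is a function from $\{0,1\}^A$ to $[0,1]$. Enumerate $A$, and enumerate this function on a grid of mesh $\gamma$. One choice gives a table of $w_j\,G\otimes P_j$ with error $O(\gamma)\le\delta$.

Suppose $h\ge1$. Write each $H_i$ as a mixture of $k^m$ members of $\cP_{h-1}$. Allowing zero weights, $F'$ has the form required by the theorem at height $h-1$, with $R'=Rk^m$ terms. Apply Lemma~\ref{lem:extend} to $F^J$, which has at most $R$ terms. This yields a $t(2R')$-table of $F^J$ with error $O(\gamma)$, which is also a table of $F'$ with error $O(\gamma)$. Run the algorithm for height $h-1$ on it with accuracy $\delta/(2k^m)$; our choice of $\gamma$ makes the input accurate enough. Output all sums of $k^m$ of the returned tables, with repetition allowed, truncated to order $t$. One such sum is a table of $w_j\,G'\otimes H_j$ with error $\delta/2$. It is therefore a table of $w_j\,G\otimes P_j$ with error $\delta$.

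Every enumeration has size $\delta^{-O(1)}$, whether or not the input satisfies the hypothesis, and the recursion has at most $d+1$ levels. This gives the running time.
\end{proof}

\section{Correctness of the Learning Algorithm}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $h$ that there is a constant $C_h$ with the following property. Given a $t$-table of $P\in\cP_h$ with error $\eta=\delta^{C_h}$, the procedure $\textsc{Fit}_h$ returns $Q\in\cP_h$ with $\|P-Q\|\le\delta$. On the other tables that arise in the recursion, it still returns some member of $\cP_h$. Its running time is $\delta^{-O(1)}$. The case $h=0$ is immediate, so let $h\ge1$.

\emph{Factoring.} The quantity tested in step 1 is within $4\eta$ of $\|P_S-P_{S_1}\otimes P_{S_2}\|$. A set that meets two top blocks of $P$ has a partition on which this true value is zero, so it is not linked. Hence every part $A$ lies inside one top block, and $P_A\in\cB_h$.

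A set of size between $2$ and $t$ that is not linked has a partition with true value at most $8\eta$. Given $S$ with $|S|\le t$, split it repeatedly along such partitions until every piece is linked or is a singleton. Each piece lies in one part, so $P_S$ is within $8t\eta$ of a distribution that factorizes over the parts. It follows that
\[
\Big\|P-\bigotimes_AP_A\Big\|_{(t)}\le8t(t+1)\eta .
\]
Both distributions lie in $\cP_h$, and $t\ge t(2)$. Theorem~\ref{thm:ident} gives $\|P-\bigotimes_AP_A\|\le\delta/2$ when $C_h$ is large enough.

\emph{Fitting one part.} Write $P_A=\sum_{j=1}^kw_jP_j$ with $P_j\in\cP_{h-1}$. Let $\beta$ be a large constant power of $\delta$, and put $\beta'=\beta^{C_{h-1}+1}/4$. Run the algorithm of Theorem~\ref{thm:list} with accuracy $\beta'$, which is permitted when $C_h$ is large enough. Keep the tables whose total mass (the entry for $S=\emptyset$) is at least $\beta/2$, and divide each by that mass.

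If $w_j\ge\beta$, one of the normalized tables is a table of $P_j$ with error at most $4\beta'/\beta=\beta^{C_{h-1}}$. So $\textsc{Fit}_{h-1}$, run with accuracy $\beta$, produces a candidate within $\beta$ of $P_j$. The other components have total weight at most $k\beta$. With a weight grid of mesh at most $\beta$, some mixture tried in step 4 is therefore within $O(\beta)$ of $P_A$.

The selected mixture $Q^A\in\cB_h$ thus satisfies $\|P_A-Q^A\|_{(t)}=O(\beta)$. Theorem~\ref{thm:ident} gives $\|P_A-Q^A\|\le\delta/(2N)$. Hence $Q=\bigotimes_AQ^A$ lies in $\cP_h$ and is within $\delta$ of $P$. There are $\delta^{-O(1)}$ recursive calls and trial mixtures, and the marginals of each mixture take polynomial time to compute. This completes the induction.

\emph{A given structure.} Put the given tree in layered form by merging adjacent product nodes and inserting nodes with one child. This changes neither its free parameters nor the distributions it represents. Replace step 1 by the given partition. In step 3, build separate candidates for each child of the sum node, by recursing with that child's subtree. In step 4, mix one candidate for each child. Theorem~\ref{thm:list} applies to every representation of $P_A$, in particular to one with the given structure, so the analysis is unchanged.

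\emph{Samples.} By Hoeffding's inequality and a union bound, the empirical marginals of $O(\eta^{-2}\log(2N/\rho))$ samples form a $t$-table with error $\eta$, with probability at least $1-\rho$. Run $\textsc{Fit}_d$ on this table.

\emph{KL divergence.} Replace each leaf parameter $\mu$ of the output $Q$ by $(1-\delta)\mu+\delta/2$, and call the result $Q'$. Then $\|P-Q'\|\le(N+1)\delta$, and $Q'(x)\ge(\delta/2)^N$ for all $x$. For $a>b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Summing over the $x$ with $P(x)>Q'(x)$ gives
\[
\mathrm{KL}(P\,\|\,Q')\le(N+1)\,\delta\,\big(1+N\log(2/\delta)\big).
\]
Both bounds are at most $\varepsilon$ when $\delta$ is a large enough constant power of $\varepsilon/(2N)$. The algorithm outputs $Q'$.
\end{proof}

\section{Proof of the Lower Bound}
\begin{proof}[Proof of Proposition~\ref{prop:sq}]
Let $a=1+\lfloor\log_2k\rfloor$. We claim that the uniform distribution on the strings of length $a^h$ with a prescribed parity lies in $\cB_h$. For $h=0$ it is a leaf. For $h\ge1$, divide the variables into $a$ equal groups and mix over the $2^{a-1}\le k$ admissible patterns of group parities.

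Multiplying by uniform leaves, we see that $\cP_d$ contains $D^S=2^{-N}(1+\chi_S)$ for every set $S$ of size $r$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Any two of these distributions are at distance $1$.

The mean of a query $\psi$ under $D^S$ differs from its uniform mean by the Fourier coefficient $\hat\psi(S)$. By Parseval's identity, $|\hat\psi(S)|>\tau$ for at most $\tau^{-2}$ sets $S$. Let the oracle return the uniform mean whenever that answer is valid, and fix the random bits of the algorithm. After $n$ queries, all but $n\tau^{-2}$ of the targets have produced the same transcript. The output on that transcript is at distance less than $1/2$ from at most one of them. Averaging over the random bits gives $n\tau^{-2}+1\ge\frac23\binom Nr$.
\end{proof}

\end{document}
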